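# Learning moded logic programs with arbitrarily large patterns from logarithmically many examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishna Rao proved that hierarchical logic programs with at most $k$ clauses, of length at most $l$, and with at most $m$ variable occurrences in each head are polynomial-time learnable over regular background knowledge. We strengthen this theorem in its class of programs, its assumptions and its guarantee.

Our programs are well-moded. They may have local variables, and may match arbitrarily large patterns with arbitrarily many occurrences of $m$ *distinct* variables. The background knowledge need only be computable in polynomial time. Regularity is replaced by a bound $w$ on the size of the target's own computation. We give an on-line learner that makes $O(klm\log w)$ mistakes, and a proper agnostic learner that uses $O((klm\log w+\log(1/\delta))/\varepsilon^2)$ examples. Both run in polynomial time for fixed $k,l,m$ and ask no queries. Both bounds are optimal up to absolute constants. In particular, $O(\log n)$ examples suffice to learn hierarchical programs to constant accuracy on instances of size $n$. Our class also contains the usual `merge-sort` program, which the earlier theorem does not cover.

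## 1. Introduction

A question going back to Shapiro [21] is which recursive logic programs can be learned efficiently. It is hardest when the learner sees only labelled facts about the target predicate, since the recursive calls and the auxiliary predicates are then hidden. Krishna Rao [12, Theorem 2] gave a positive answer for a class $\mathrm{Hier}(\mathcal B,k,l,m)$ of hierarchical programs, in which previously learned predicates serve as background knowledge $\mathcal B$.

His learner lists all the terms that *any* program in the class could reach from the examples, and then all the clauses that can be formed from them. Keeping these lists short requires four restrictions. Background functions must be increasing or decreasing. They must generate only polynomially many terms from an example (*polynomial dependency*). Clauses may have neither local variables nor nested background calls. Finally, a head may contain only boundedly many variable occurrences.

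We remove these restrictions. Consider the following program, in which a semicolon separates inputs from outputs and `split` and `merge` are background predicates.

```
c(L,S;)       ← ms(L;S)
ms([];[])     ←
ms([X];[X])   ←
ms([X,Y|L];S) ← split([X,Y|L];A,B), ms(A;A1), ms(B;B1), merge(A1,B1;S)
```

A list can be written as a merge in exponentially many ways, and for this reason [12, Section 6.1] leaves `merge-sort` out of its scope. Yet the computation of this particular program is small. We show that a small computation of the target is all that a learner needs, even if the clauses also contain large unknown patterns such as `[X,0,Y,X,X,0,…,Y]`. There are exponentially many such patterns of a given size, so they cannot be listed.

The learner works as follows.

1. It guesses the outline of a program and leaves all its patterns empty.
2. It runs this partial program on an example. If the guesses so far are right, the run is a part of the target's computation.
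3. If the run is incomplete, it already contains a term that some pattern ought to have matched. The learner guesses this term. A pattern with $m$ distinct variables needs at most $m+1$ such corrections, whatever its size.
4. It lets the resulting candidates vote, or converts the best of them into an ordinary program.

The main result is Theorem 1. Theorem 2 specializes it to the setting of [12]. Theorem 3 shows that the mistake and sample bounds are optimal. Theorem 4 shows, under cryptographic assumptions, that none of the three remaining syntactic bounds can be dropped and that the exponent of the running time has the right order.

### 1.1. Related works

The closest result is [12], which extends the hereditary programs of Miyano, Shinohara and Shinohara [18] and the innermost-simple programs of Yamamoto [27]. Later work in this line admits local variables but uses entailment and other queries [13, 14].

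Several of our tools are borrowed. Finding unknown constants by executing a partial hypothesis is the idea behind lazy evaluation [23] and the magic values of Hocquette and Cropper [11]. The name *sketch* for a partial program comes from [22]. Our reconstruction of patterns is a variant of Plotkin's anti-unification [19], and the bound $m+1$ is a form of the dimension argument for term equations of Lassez, Maher and Marriott [15]. We evaluate programs by tabling [24]. The vote is a weighted majority [17] in which mistaken voters are split, as in Auer and Long [2].

Section 2 fixes the learning models, and Section 3 defines the programs and their cost. Section 4 analyses partial programs. Section 5 proves the upper and lower bounds. Section 6 compares them with earlier results, and Section 7 concludes.

## 2. Preliminaries

Let $\Gamma$ be a finite set of constructors containing a constant, and let $\mathcal T$ be the set of ground terms over $\Gamma$. The size $|t|$ of a term or atom is its number of symbol occurrences. A *position* in a term is a path from its root. When $\Gamma$ contains $0$ and $\mathtt{succ}$, an integer $i$ inside a term stands for $\mathtt{succ}^i(0)$. Logarithms are to base 2.

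An *instance* is a ground atom $e$ of a fixed target predicate $c$. An *example* is an instance with a label, true or false.

An *on-line learner* predicts the labels of a sequence of instances and is told each label after predicting it. A *PAC learner* [26] receives independent examples labelled by a target in the class. With probability at least $1-\delta$, it returns a hypothesis of error at most $\varepsilon$. An *agnostic learner* receives examples from an arbitrary distribution and must come within $\varepsilon$ of the least error in the class. A learner is *proper* if its hypothesis is a program in the class.

We use three standard facts. Here $0<\varepsilon,\delta<1/2$, and all constants are absolute.

**Fact 1** [1, 3]. Consider a family of subsets of a countable set, with VC dimension at most $\nu\ge1$. With probability at least $1-\delta$, a sample of size $O((\nu+\log(1/\delta))/\varepsilon^2)$ estimates the probabilities of all its members to within $\varepsilon$. With the same probability, a sample of size $O((\nu\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ meets every member of probability greater than $\varepsilon$.

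**Fact 2** [16]. Suppose an on-line learner makes at most $M$ mistakes and changes its state only after mistakes. It can be converted, with polynomial overhead, into a PAC learner that uses $O((M+\log(1/\delta))/\varepsilon)$ examples and returns one of the on-line hypotheses.

**Fact 3** [1, 8]. A class of VC dimension $\nu\ge2$ forces a deterministic on-line learner to make $\nu$ mistakes. For sufficiently small $\varepsilon$ and $\delta$, it forces a PAC learner to use $\Omega((\nu+\log(1/\delta))/\varepsilon)$ examples, and an agnostic learner to use $\Omega((\nu+\log(1/\delta))/\varepsilon^2)$.

## 3. Background knowledge and moded programs

Every predicate has a *mode*, which divides its arguments into inputs and outputs. We write atoms as $p(\mathbf a;\mathbf b)$, where either tuple may be empty. The target predicate $c$ has only inputs.

**Definition 1.** A *polynomial-time background* $\mathcal B$ is a finite set of moded predicates, each with a set of true ground atoms. For every $p\in\mathcal B$, there must be a polynomial-time algorithm that takes a ground tuple $\mathbf a$ and lists all $\mathbf b$ for which $p(\mathbf a;\mathbf b)$ is true.

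**Definition 2** (cf. [6]). A clause
$$p_0(\mathbf s_0;\mathbf t_{r+1})\leftarrow p_1(\mathbf t_1;\mathbf s_1),\dots,p_r(\mathbf t_r;\mathbf s_r)\tag{1}$$
with $p_0\notin\mathcal B$ is *well-moded* if, for $1\le i\le r+1$, every variable of $\mathbf t_i$ occurs in $\mathbf s_0,\dots,\mathbf s_{i-1}$. The components of the $\mathbf s_i$ are its *patterns*, and those of the $\mathbf t_i$ are its *built terms*. The patterns in $\mathbf s_0,\dots,\mathbf s_{i-1}$ are *earlier* than the terms in $\mathbf t_i$.

**Definition 3.** The *builder* of a built term is obtained by replacing with a hole each maximal subterm that also occurs in an earlier pattern. A hole has size 1. The *length* of a clause is the number of its atoms, plus the number of its patterns, plus the total size of its builders.

The class $\mathrm{Mod}(\mathcal B,k,l,m)$ consists of the programs with at most $k$ well-moded clauses, each having length at most $l$ and at most $m$ distinct variables.

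A pattern thus contributes 1 to the length, however large it is. Builders contain no variables, by well-modedness. Every well-moded program belongs to one of these classes. We write $M(P)$ for the least Herbrand model of $P$ together with the true background atoms.

**Definition 4.** A *call* is an expression $p(\mathbf a;?)$ with $\mathbf a$ ground, and an *answer* is a ground atom. The *table* $\mathrm{tab}(P,e)$ of an instance $e=c(\mathbf a;)$ is the least set of calls and answers that contains $c(\mathbf a;?)$ and is closed under two rules.

* **(T1)** From $p(\mathbf a';?)$ with $p\in\mathcal B$, derive every true atom $p(\mathbf a';\mathbf b)$.
* **(T2)** Take a clause (1) of $P$, an index $0\le i\le r$, and a ground substitution $\theta$ for the variables of $\mathbf s_0,\dots,\mathbf s_i$. From $p_0(\mathbf s_0\theta;?)$ and the answers $p_j(\mathbf t_j\theta;\mathbf s_j\theta)$ for $1\le j\le i$, derive $p_{i+1}(\mathbf t_{i+1}\theta;?)$ if $i<r$, and $p_0(\mathbf s_0\theta;\mathbf t_{r+1}\theta)$ if $i=r$.

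An application of (T2) with $i=r$ is *complete*. The *cost* of $P$ on $e$ is the total size of the entries of the table, which may be infinite. The *outcome* $\mathrm{out}_w(P,e)$ is $\bot$ if the cost exceeds $w$. Otherwise it is true or false according to whether the answer $e$ is in the table.

**Lemma 1.** *We have $e\in M(P)$ if and only if $e\in\mathrm{tab}(P,e)$. For $P\in\mathrm{Mod}(\mathcal B,k,l,m)$, the outcome is computable in time polynomial in $w^l$ and the size of $P$.*

**Proof.** Every answer in the table lies in $M(P)$, by induction on its derivation.

Conversely, we show that an atom of $M(P)$ is in the table whenever its call is, by induction on the height of its proof tree. For background atoms this is (T1). Any other atom is the head of a ground clause instance whose body atoms have lower proof trees. Rule (T2) with $i=0$ gives the call of the first body atom, and the induction hypothesis gives that atom. Continuing with $i=1,\dots,r$ gives the head.

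To compute the outcome, add entries one at a time until the set is closed or its size exceeds $w$. There are at most $w$ additions. Each is found by running background algorithms on inputs of size at most $w$, and by trying at most $klw^l$ choices of a clause and premises. The premises determine $\theta$ by matching. □

## 4. Patterns and sketches

### 4.1. Reconstructing a pattern

We first show how to approximate an unknown term from some of its instances, given the values of its variables in these instances.

**Definition 5.** Let $V$ be a finite ordered set of variables, and let $\Theta=(\theta_1,\dots,\theta_N)$ be a nonempty list of ground substitutions for $V$. For a term $t$ over $V$, put $t^\Theta=(t\theta_1,\dots,t\theta_N)$. Define a partial map $\mathrm{red}_\Theta$ from $\mathcal T^N$ to terms over $V$ recursively.

1. Suppose all components of $\mathbf u$ have the same root $f$, of arity $a\ge0$. Let $\mathbf u^i$ be the vector of their $i$th arguments. If every $\mathrm{red}_\Theta(\mathbf u^i)$ is defined, put $\mathrm{red}_\Theta(\mathbf u)=f(\mathrm{red}_\Theta(\mathbf u^1),\dots,\mathrm{red}_\Theta(\mathbf u^a))$.
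2. If case 1 gives no value and $\mathbf u=X^\Theta$ for some $X\in V$, let $\mathrm{red}_\Theta(\mathbf u)$ be the first such $X$.
3. Otherwise $\mathrm{red}_\Theta(\mathbf u)$ is undefined.

The value $\mathrm{red}_\Theta(X^\Theta)$ is always defined. Let $\sigma_\Theta$ be the substitution $X\mapsto\mathrm{red}_\Theta(X^\Theta)$.

**Lemma 2.** *The map $\mathrm{red}_\Theta$ is computable in polynomial time from $\Theta$ and its argument. For every term $t$ over $V$,*
$$\mathrm{red}_\Theta(t^\Theta)=t\sigma_\Theta\qquad\text{and}\qquad(t\sigma_\Theta)^\Theta=t^\Theta .$$

**Proof.** The recursion visits each position of the first component at most once, and compares at most $|V|$ vectors there. The first identity holds for variables by definition, and extends to all terms by case 1. Induction on the recursion shows that $(\mathrm{red}_\Theta(\mathbf u))^\Theta=\mathbf u$ whenever the left side is defined. This gives the second identity. □

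So we can compute an instance of $t$ that covers all the observed instances, without knowing $t$. The next lemma says that this approximation can fail only a few times.

**Lemma 3.** *Let $s$ be a term with variable set $V$, where $|V|\le m$. Let $\theta_1,\dots,\theta_N$ be ground substitutions for $V$, and put $\Theta_j=(\theta_1,\dots,\theta_j)$. Suppose that, for each $1\le j<N$, the term $s\theta_{j+1}$ is not an instance of $s\sigma_{\Theta_j}$. Then $N\le m+1$.*

**Proof.** Fix $j<N$. Put $\sigma=\sigma_{\Theta_j}$ and $\sigma'=\sigma_{\Theta_{j+1}}$, and let $F,F'\subseteq V$ be the sets of variables that they fix. It suffices to prove $F\subsetneq F'$.

By the second identity of Lemma 2, $X\sigma'$ and $X$ have the same values under $\theta_1,\dots,\theta_{j+1}$. The first identity then gives
$$X\sigma'\sigma=X\sigma,\qquad X\sigma'\sigma'=X\sigma'\qquad(X\in V).\tag{2}$$

Let $X\in F$. By (2), $X\sigma'$ is a variable $Y$ with $Y\sigma=X$. A variable is returned only by case 2 of Definition 5. Hence $X\sigma'=Y$ implies $Y\le X$, and $Y\sigma=X$ implies $X\le Y$. So $Y=X$, and $F\subseteq F'$.

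Suppose that $F=F'$. By the second equation in (2), all variables of $X\sigma'$ lie in $F'=F$. Hence $X\sigma'=X\sigma'\sigma=X\sigma$ for every $X$. Then $s\theta_{j+1}=s\sigma'\theta_{j+1}$ is an instance of $s\sigma$, a contradiction. □

**Example 1.** Let $s=[X,0,Y,X]$, and let $(X,Y)$ take the values $(0,0)$, $(1,1)$, $(0,1)$ in turn. The successive approximations are $[0,0,0,0]$, $[X,0,X,X]$ and $s$.

### 4.2. Sketches

Fix $\mathcal B$ and $k,l,m\ge1$. After renaming, every clause uses variables among $X_1<\dots<X_m$, and all predicates outside $\mathcal B\cup\{c\}$ come from a fixed list of $kl$ names.

**Definition 6.** A *skeleton* of a program is obtained by replacing each pattern with an empty *slot* and each built term with its builder. Each hole points to the slot of one earlier pattern that contains the subterm it replaces.

**Definition 7.** A *sketch* is a skeleton in which each slot is either *closed* or *open*. An open slot carries:

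* a nonempty list $u_1,\dots,u_N$ of ground terms, its *witnesses*;
* a position, called an *address*, for each of some of the variables $X_1,\dots,X_m$;
* an address for each hole that points to the slot.

Let $\theta_j$ send each variable with an address to the subterm of $u_j$ at that address, and let $\Theta=(\theta_1,\dots,\theta_N)$. The *guard* of the slot is $\mathrm{red}_\Theta(u_1,\dots,u_N)$. We require these subterms and the guard to exist, and all addresses to be positions of the guard. A ground term *passes* a slot if the slot is open and the term is an instance of its guard.

**Definition 8.** A sketch is *faithful* to $P$ if its skeleton is a skeleton of $P$, and the following hold for each open slot and the corresponding pattern $s$ of $P$.

* Every witness is an instance of $s$.
* The variables with addresses are exactly those of $s$, and each occurs in $s$ at its address.
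* For each hole pointing to the slot, the subterm of $s$ at its address is the one that the hole replaces.

If these three conditions hold, Lemma 2 shows that the guard is $s\sigma_\Theta$. It has all the positions of $s$, so the requirements of Definition 7 hold automatically.

A sketch $Q$ can be run without knowing $P$. Define $\mathrm{tab}(Q,e)$ and $\mathrm{out}_w(Q,e)$ as in Definition 4, with (T2) replaced by the following rule.

**(T2′)** Take a clause of the skeleton, an index $0\le i\le r$, a call $p_0(\mathbf u_0;?)$, and answers $p_j(\mathbf a_j;\mathbf u_j)$ for $1\le j\le i$. Place the terms of $\mathbf u_0,\dots,\mathbf u_i$ in the corresponding slots. Fill each hole pointing to one of these slots with the subterm at its address. Require that

* (a) each placed term passes its slot;
* (b) if a variable has addresses in two of these slots, the subterms found there are equal;
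* (c) for $1\le j\le i$, the $j$th tuple of builders evaluates to $\mathbf a_j$.

Let $\mathbf a$ be the value of the $(i+1)$th tuple of builders. Derive $p_{i+1}(\mathbf a;?)$ if $i<r$, and $p_0(\mathbf u_0;\mathbf a)$ if $i=r$.

The evaluation procedure of Lemma 1 applies to sketches too.

**Lemma 4.** *Let $Q$ be faithful to $P$. The applications of (T2′) are exactly those applications of (T2) in which the value of each pattern in $\mathbf s_0,\dots,\mathbf s_i$ passes its slot. In particular, $\mathrm{tab}(Q,e)\subseteq\mathrm{tab}(P,e)$.*

**Proof.** Each guard is an instance of its pattern. So, by (a), each placed term is an instance of its pattern, and the matching substitution can be read at the addresses of the variables. By (b), these substitutions combine into a single $\theta$. Each hole is then filled with the $\theta$-instance of the subterm it replaces, so the builders evaluate to the tuples $\mathbf t_j\theta$. With (c), this is an application of (T2).

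Conversely, an application of (T2) that satisfies (a) has the values of $\theta$ at all the addresses. It therefore satisfies (b) and (c), and (T2′) gives the same conclusion. □

### 4.3. Refining a sketch

Put
$$d=3kl(m+2)\le 9klm,\qquad w_0=2kl+m+|\mathcal B|+|\Gamma|+5,$$
and fix an integer $w\ge w_0$. We generate sketches by two nondeterministic procedures. A *guess* is a choice among at most $w$ alternatives.

**START** guesses a skeleton and leaves all its slots closed. It does so in $3kl$ guesses, as follows. Write a clause using its predicate symbols, a semicolon in each atom, one symbol for each slot, its builders in prefix notation, and an end marker. A hole is written as the number of its slot. This takes at most $2l+1\le3l$ letters. Pad the whole skeleton with blanks to $3kl$ letters. The alphabet has at most $kl+l+|\mathcal B|+|\Gamma|+5\le w$ letters. Words that do not describe a skeleton within the bounds $k,l$ are abandoned.

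**REFINE$(Q,e)$** has no result if $\mathrm{out}_w(Q,e)=\bot$. Otherwise it does the following.

1. Guess a slot, and guess an argument $u$ of an entry of $\mathrm{tab}(Q,e)$. Abandon the branch if $u$ passes the slot.
2. If the slot is closed, open it. For each of $X_1,\dots,X_m$, guess either a position of $u$ as its address or that it has none. For each hole pointing to the slot, guess a position of $u$.
3. Append $u$ to the witnesses. Abandon the branch if the result is not a sketch.

The table has at most $w$ arguments, each of size at most $w-1$, so every guess has at most $w$ alternatives. We also abandon a branch if its total number of guesses since the beginning of START exceeds $d$. A sketch produced by START followed by refinements is *reachable*. Reachable sketches have size polynomial in $w$.

**Lemma 5.** *A branch that leads to a sketch faithful to some $P\in\mathrm{Mod}(\mathcal B,k,l,m)$ makes at most $d$ guesses. So the limit on guesses never removes it.*

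**Proof.** Each witness failed to pass its slot when it was added. By Lemma 3, each slot therefore has at most $m+1$ witnesses. A witness takes two guesses, the variable addresses of a slot take $m$, and a hole takes one. There are at most $kl$ slots and at most $kl$ holes. The total is at most $3kl+kl(2(m+1)+m)+kl=d$. □

**Lemma 6.** *Let $Q$ be reachable and faithful to $P\in\mathrm{Mod}(\mathcal B,k,l,m)$. If $\mathrm{out}_w(Q,e)\ne\bot$ and $\mathrm{tab}(Q,e)\ne\mathrm{tab}(P,e)$, then some result of REFINE$(Q,e)$ is faithful to $P$. Both conditions hold whenever $\mathrm{out}_w(Q,e)\ne\mathrm{out}_w(P,e)$.*

**Proof.** By Lemma 4, $J=\mathrm{tab}(Q,e)$ is a proper subset of $\mathrm{tab}(P,e)$. It contains the initial call and is closed under (T1). Hence some application of (T2) has its premises in $J$ and its conclusion outside $J$.

This is not an application of (T2′). By Lemma 4, the value $u$ of one of its patterns does not pass its slot. The term $u$ is an instance of that pattern and an argument of an entry of $J$. Guess this slot, this term and, if the slot is closed, correct addresses. The result is faithful, and it is retained by Lemma 5.

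For the last assertion, equal tables give equal outcomes. Also, if $Q$ has outcome $\bot$, then so does $P$, by Lemma 4. □

## 5. Polynomial-time learnability

We say that $P$ *errs* on an example $(e,y)$ if $\mathrm{out}_w(P,e)\ne y$. Thus exceeding the cost bound counts as an error. We write $\mathrm{err}_w(P)$ for the probability of an error. It is at least the ordinary error of $M(P)$, and equals it if the cost of $P$ is almost surely at most $w$.

**Lemma 7.** *Let $S$ be a sequence of $N\ge1$ examples.*

1. *The programs in $\mathrm{Mod}(\mathcal B,k,l,m)$ have at most $(4Nw)^d$ different sequences of outcomes on $S$.*
2. *A program in this class with the fewest errors on $S$ can be found in time $(Nw)^{O(klm)}$.*

**Proof.** Let $\mathcal Q$ be the set of sketches reachable using only instances from $S$. Each is determined by at most $d$ guesses and at most $d$ instances. Hence $|\mathcal Q|\le((w+1)(N+1))^d\le(4Nw)^d$, and $\mathcal Q$ can be listed within the stated time.

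Fix $P$ in the class. Start with a skeleton of $P$, and apply Lemma 6 to instances of $S$ for as long as possible. This stops, by Lemma 5. We obtain a sketch $Q_P\in\mathcal Q$, faithful to $P$, such that for each instance $e$ of $S$,
$$\mathrm{tab}(Q_P,e)=\mathrm{tab}(P,e)\qquad\text{or}\qquad\mathrm{out}_w(Q_P,e)=\mathrm{out}_w(P,e)=\bot.\tag{3}$$
This proves part 1.

For part 2, we try to convert each $Q\in\mathcal Q$ into a program. For each clause of its skeleton, list all complete applications of (T2′) within the tables $\mathrm{tab}(Q,e)$, where $e$ occurs in $S$ and has outcome other than $\bot$. There are at most $Nw^l$ of them. If there are none, omit the clause.

Otherwise, each application gives a ground clause, whose head is the conclusion and whose body consists of the answers among the premises. It also gives a substitution, read at the addresses of the variables. Let $\Theta$ be the list of these substitutions. Form a clause by applying $\mathrm{red}_\Theta$, in each argument place, to the vector of ground terms in that place.

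Discard $Q$ if a value is undefined, or if the resulting program fails the syntactic test for membership in $\mathrm{Mod}(\mathcal B,k,l,m)$. Evaluate the remaining programs by Lemma 1 and return one with the fewest errors. All this takes time $(Nw)^{O(klm)}$.

It remains to show that $Q_P$ yields a program $P'$ with no more errors than $P$. By Lemma 4, the ground clauses listed for a clause $C$ of $P$ are the $C\theta$ with $\theta\in\Theta$. By Lemma 2, the clause formed from them is $C\sigma_\Theta$. This substitution introduces no new variables and preserves well-modedness. It does not increase length, because a subterm of an earlier pattern remains one. So $P'$ belongs to the class. Since its clauses are instances of clauses of $P$,
$$\mathrm{tab}(P',e)\subseteq\mathrm{tab}(P,e).\tag{4}$$

Consider an instance $e$ of $S$ with $\mathrm{out}_w(P,e)\ne\bot$. By (3), each non-background answer of $\mathrm{tab}(P,e)$ is the head of a listed ground clause $C\theta$ whose body atoms were derived earlier in $\mathrm{tab}(Q_P,e)$. By Lemma 2, $C\theta=C\sigma_\Theta\theta$ is an instance of a clause of $P'$. By induction, all these answers lie in $M(P')$. Lemma 1 and (4) now give $\mathrm{out}_w(P',e)=\mathrm{out}_w(P,e)$. On all other examples of $S$, the program $P$ itself errs. □

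We can now prove the main result. The constants in its mistake and sample bounds are absolute. Those in its time bounds depend only on $\mathcal B$ and $\Gamma$.

**Theorem 1.** *Let $\mathcal B$ be any polynomial-time background, let $k,l,m\ge1$, and let $w\ge w_0$. There are learners with the following properties.*

*(a) On any sequence of instances labelled by a program $P\in\mathrm{Mod}(\mathcal B,k,l,m)$ whose cost on each of them is at most $w$, a deterministic on-line learner makes at most*
$$22\,klm\log(2w)$$
*mistakes. It uses time $w^{O(klm)}$ per instance.*

*(b) Given*
$$N=O\!\left(\frac{klm\log w+\log(1/\delta)}{\varepsilon^2}\right)$$
*examples from an arbitrary distribution, a learner returns in time $(Nw)^{O(klm)}$ a program $P'\in\mathrm{Mod}(\mathcal B,k,l,m)$. With probability at least $1-\delta$,*
$$\mathrm{err}_w(P')\le\inf_{P\in\mathrm{Mod}(\mathcal B,k,l,m)}\mathrm{err}_w(P)+\varepsilon .$$

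*(c) If some program $P$ in the class has $\mathrm{err}_w(P)=0$, the learner in (b) needs only $O((klm\log w\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples. If the hypothesis may be a weighted vote of sketches, $O((klm\log w+\log(1/\delta))/\varepsilon)$ examples suffice, with the same form of time bound.*

*In particular, for fixed $k,l,m$ and any fixed polynomial bound on the cost, these programs are polynomial-time learnable, from a number of examples logarithmic in the size of the instances.*

**Proof.** (a) Keep a pool of sketches, each with the sequence of guesses that produced it. Initially the pool holds all results of START. A sketch produced by $g$ guesses has weight $(2w)^{-g}$.

On an instance $e$, predict true if the sketches with outcome true carry at least half of the weight, and false otherwise. After a correct prediction, change nothing. After a mistake, replace every sketch $Q$ whose outcome differs from the label by all results of REFINE$(Q,e)$.

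The guess sequences in the pool always form a prefix-free set of words of length at most $d$ over $w$ letters. So the pool has at most $w^d$ members, and an update explores at most $(d+1)w^d$ words. This gives the time bound.

By Kraft's inequality, the initial weight is at most 1. The results of a refinement extend their parent's word by a prefix-free set of nonempty words. By the same inequality, their total weight is at most half of the parent's. After a mistake, the replaced sketches carry at least half of the total weight. The total is therefore multiplied by at most $3/4$.

The pool initially contains a sketch faithful to $P$, and by Lemma 6 it always contains one. That sketch has weight at least $(2w)^{-d}$. After $M$ mistakes we thus have $(2w)^{-d}\le(3/4)^M$, and so
$$M\le\frac{9klm\log(2w)}{\log(4/3)}\le22\,klm\log(2w).$$

(b) Associate with each program the set of examples on which it errs. If these sets shatter $\nu\ge1$ examples, Lemma 7 gives $2^\nu\le(4\nu w)^d$. Hence $\nu=O(d\log(dw))=O(klm\log w)$, since $d=O(w^2)$. Apply Fact 1 with accuracy $\varepsilon/2$, and return the program found by Lemma 7.

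(c) The program found by Lemma 7 almost surely has no errors on the sample, so the second part of Fact 1 applies. The other assertion follows from (a) and Fact 2. □

The learner never has to decide whether a program terminates or has polynomial cost. Part (b) assumes nothing about the source of the labels.

**Example 2.** The `merge-sort` program of Section 1 belongs to $\mathrm{Mod}(\mathcal B,4,17,8)$, where `split` deals the elements of a list alternately into two lists and `merge` is the usual function. On an instance of size $n$, its table has $O(n)$ calls, each with at most one answer, and all entries have size $O(n)$. Theorem 1 applies with $w=O(n^2)$.

**Example 3.** The textbook `quick-sort` program, over a background for partitioning and appending, is

```
c(L,S;)     ← qs(L;S)
qs([];[])   ←
qs([H|L];S) ← part(H,L;A,B), qs(A;A1), qs(B;B1), app(A1,[H|B1];S)
```

It belongs to $\mathrm{Mod}(\mathcal B,3,20,7)$ and has cost $O(n^2)$ for the same reasons. Avoiding local variables takes 18 clauses in [12, Example 13].

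### 5.1. Hierarchical programs

We recall the setting of [12]. The background defines partial functions on $\mathcal T$, named by finitely many *defined symbols* in $\Delta_1\uplus\Delta_2$.

* A function in $\Delta_1$ has a value at least as large as each of its arguments. All preimages of a term can be listed in polynomial time.
* A function in $\Delta_2$ has a value no larger than its largest argument. It can be evaluated in polynomial time.

The *dependent set* $D(e)$ is the least set that contains the arguments of $e$ and is closed under subterms, under components of $\Delta_1$-preimages, and under the functions in $\Delta_2$. Its members have size at most $|e|$. The background is *regular* if $|D(e)|$ is polynomially bounded in $|e|$.

**Remark 1.** In [12], dependent sets are defined for single terms, and their union is taken over the arguments of $e$. This union need not be closed under a binary function in $\Delta_2$. We therefore generate $D(e)$ from all arguments together, as the proof of [12, Lemma 4] requires. The two forms of polynomial dependency are equivalent if $\Gamma$ has a constructor of arity at least two, since the arguments of $e$ are then subterms of one term of size $O(|e|)$. For $\Gamma=\{0,\mathtt{succ}\}$, both always hold.

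A clause is *hierarchical* if defined symbols are not nested, those in the head belong to $\Delta_1$, and each body argument is either a constructor term occurring in the head or a $\Delta_2$-symbol applied to such terms. Its length in [12] is the sum of $\max(1,\text{arity})$ over all occurrences of predicate and defined symbols. The class $\mathrm{Hier}(\mathcal B,k,l,m)$ allows $k$ such clauses of length at most $l$, with at most $m$ variable *occurrences* in each head.

**Definition 9.** The larger class $\mathrm{Hier}^*(\mathcal B,k,l,m)$ is defined in the same way, except that $m$ bounds only the number of *distinct* variables in a clause.

**Theorem 2.** *Fix a regular background $\mathcal B$ and $k,l,m\ge1$. On instances of size at most $n$, the class $\mathrm{Hier}^*(\mathcal B,k,l,m)$ can be learned in polynomial time*

* *on-line, with $O(\log n)$ mistakes;*
* *in the PAC model, from $O((\log n+\log(1/\delta))/\varepsilon)$ examples;*
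* *properly and agnostically, from $O((\log n+\log(1/\delta))/\varepsilon^2)$ examples.*

**Proof.** We flatten the clauses. For $f\in\Delta_1$, let $\bar f(z;\mathbf x)$ mean $f(\mathbf x)=z$. For $g\in\Delta_2$, let $\bar g(\mathbf x;y)$ mean $g(\mathbf x)=y$. These predicates form a polynomial-time background $\bar{\mathcal B}$. Give all other predicates only inputs.

Replace each occurrence $f(\mathbf t)$ in the head with a fresh variable $Z$, and put $\bar f(Z;\mathbf t)$ at the front of the body. Replace each occurrence $g(\mathbf t)$ in the body with a fresh variable $Y$. Put $\bar g(\mathbf t;Y)$ after the $\bar f$-atoms and before the original body atoms. This preserves the meaning of the program: a computation step of [12] uses precisely a ground instance of the flattened clause whose background atoms are true.

Every built term is now a subterm of an earlier pattern, so its builder is a single hole. An occurrence of a predicate of arity $a$ contributes $a+1$ to our length, and an occurrence of a defined symbol contributes $a+2$. There are at most $l$ fresh variables. The flattened program therefore lies in $\mathrm{Mod}(\bar{\mathcal B},k,3l,m+l)$.

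All arguments of table entries lie in $D(e)$. Indeed, (T2) only passes on subterms of existing arguments, and $D(e)$ is closed under the operations used by (T1). The number of predicates and their arities are bounded. So a single polynomial $w(n)\ge w_0$ bounds the cost of all these programs. Theorem 1 now gives every claim except that the agnostic hypothesis is hierarchical.

For this we modify the conversion in Lemma 7. Name the original variables of each clause $C$ among $X_1,\dots,X_m$, and the fresh ones after them. Each fresh variable occurs in exactly one pattern, so a faithful sketch shows where flattening took place. The address of the input hole of an $\bar f$-atom locates its variable $Z$ in the head. The hole pointing to the output slot of a $\bar g$-atom locates its variable $Y$.

From each complete application we can thus write down $C\theta$ with its defined symbols unevaluated. Apply $\mathrm{red}_\Theta$ to these clauses, using only the original variables and treating defined symbols as constructors. The result is $C\sigma_\Theta$.

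Since $X\sigma_\Theta\theta=X\theta$ contains no defined symbol, neither does $X\sigma_\Theta$. Hence $C\sigma_\Theta$ is hierarchical, with the same length as $C$ and at most $m$ variables. It is an instance of $C$ and has every listed $C\theta$ as an instance. The proof of Lemma 7 therefore applies when we retain only the candidates in $\mathrm{Hier}^*(\mathcal B,k,l,m)$. It minimizes the sample error over this class, and Fact 1 completes the proof. □

### 5.2. Lower bounds

Let $\Gamma$ consist of $0$, $\mathtt{succ}$ and the two list constructors. Let $k\ge6$, $l\ge12$ and $m\ge5$, and put
$$k'=k-5,\qquad l'=\lfloor(l-4)/5\rfloor,\qquad m'=m-1 .$$

Let $q=2^b$ with $b\ge1$. A *key* $K$ assigns a number $K(i,j,h)\in\{0,\dots,q-1\}$ to each triple of positive integers $i\le k'$, $j\le l'$, $h\le m'$. It consists of $\kappa=k'l'm'b=\Theta(klm\log q)$ bits.

Consider lists made of $m'$ blocks, each with places $0,\dots,q-1$. The pattern $s_{ij}$ has $X_h$ at place $K(i,j,h)$ of block $h$, for each $h$, and $0$ elsewhere. The ground list $u_{hz}$ has $1$ at place $z$ of block $h$, and $0$ elsewhere. Then
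$$u_{hz}\text{ is an instance of }s_{ij}\iff z=K(i,j,h).\tag{5}$$
The matching substitution sends $X_h$ to $1$ and the other variables to $0$, so it does not depend on $j$. Both constructions below use the clauses

```
mem([X|L];X) ←
mem([X|L];Y) ← mem(L;Y)
```

**Theorem 3.** *There is an absolute constant $A$ such that, for $w\ge(klm)^{2A}$, some set of $\Omega(klm\log w)$ instances is shattered by programs in $\mathrm{Mod}(\emptyset,k,l,m)$ that have cost at most $w$ on all of them. In this range, the bounds in Theorem 1(a) and (b), and the last bound in (c), are optimal up to absolute constants.*

**Proof.** For each $i\le k'$, add the clause
$$c(L;)\leftarrow\mathtt{mem}(L;[i,1,s_{i1}]),\dots,\mathtt{mem}(L;[i,l',s_{il'}]).$$
It has length $3l'+2\le l$ and $m$ variables.

For each $(i,j,h)$ and each $1\le\beta\le b$, form an instance whose list consists of

* all terms $[i,j',u_{hz}]$ with $j'\ne j$, and
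* all terms $[i,j,u_{hz}]$ for which bit $\beta$ of $z$ is 1.

Only the $i$th clause for $c$ can succeed on this instance. By (5), it succeeds exactly when bit $\beta$ of $K(i,j,h)$ is 1. So these $\kappa$ instances are shattered as $K$ varies.

Each instance has size $n=(klmq)^{O(1)}$. Apart from at most two entries for $c$, its table contains only calls of `mem` on suffixes of the list, and their answers. The cost is thus $O(n^3)$, which is at most $(klmq)^A$ for an absolute integer $A$.

Choose the largest power of two $q$ with $(klmq)^A\le w$. Then $q>w^{1/(2A)}/2$, so $\kappa=\Omega(klm\log w)$. Now apply Fact 3. □

The term $\log n$ in Theorem 2 is also necessary, already for $\mathrm{Hier}(\emptyset,2,2,2)$. For $z<q$, take the program with clauses $c([z|L])\leftarrow$ and $c([X|L])\leftarrow c(L)$. These programs shatter $b$ lists of size $O(q^2)$, where the $\beta$th list holds the numbers below $q$ whose bit $\beta$ is 1.

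We turn to running time, using the standard reduction from pseudorandom functions [9, 26]. A *predictor* receives $k,l,m,w$ and random examples labelled by a target of cost at most $w$. It must label a fresh random instance correctly with probability at least $3/4$.

Consider a polynomial-time family $F_K:\{0,1\}^\kappa\to\{0,1\}$, indexed by $K\in\{0,1\}^\kappa$. It is *$T(\kappa)$-secure* if every probabilistic oracle algorithm running in time $T(\kappa)$ has advantage below $1/10$, for all large $\kappa$, in distinguishing a random $F_K$ from a random function. If one-way functions exist, some family is $T$-secure for every polynomial $T$ [9, 10].

**Theorem 4.** *(a) If one-way functions exist, there is a polynomial-time background for which no predictor runs in time polynomial in $k,l,m,w$. This holds even when any two of the three parameters are fixed at their values in $(k,l,m)=(6,12,5)$.*

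*(b) Suppose that some family is $2^{\alpha\kappa}$-secure, with $\alpha>0$. Then there are a polynomial-time background and a constant $\gamma>0$ with the following property. For all fixed $k\ge6$, $l\ge12$, $m\ge5$ with $klm\ge1/\gamma$, no predictor runs in time $O(w^{\gamma klm})$.*

**Proof.** Use the two clauses for `mem`, the $k'$ clauses
$$\mathtt{key}(i,L;[s_{i1},\dots,s_{il'}])\leftarrow\mathtt{mem}(L;s_{i1}),\dots,\mathtt{mem}(L;s_{il'}),$$
and the three clauses

```
all([];[])            ←
all([[I,L]|R];[Y|Ys]) ← key(I,L;Y), all(R;Ys)
c(R,Z;)               ← all(R;Ys), test(Ys,Z;)
```

A clause for `key` has length at most $5l'+4\le l$ and $m$ variables. The other five clauses have length at most 12 and at most 5 variables. The only background predicate is `test`.

Let $L_h=[u_{h0},\dots,u_{h,q-1}]$, and let $R_0$ list all the pairs $[i,L_h]$ in lexicographic order. This list does not depend on $K$. By (5), the call $\mathtt{all}(R_0;?)$ has exactly one output. It displays the lists $u_{h,K(i,j,h)}$ in a fixed order, so $K$ can be read from the positions of the 1s modulo $q$.

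Let $\mathtt{test}(Y,[q,x];)$ decode $K$ from $Y$ in this way, and hold exactly when $F_K(x)=1$. It is false on malformed inputs. This is one polynomial-time predicate, independent of $k,l,m$. The program accepts $c(R_0,[q,x];)$ exactly when $F_K(x)=1$.

Its calls of `all` and `mem` are on suffixes of $R_0$ and of the $L_h$. Each call of `key` or `all` has one answer. After enlarging the absolute constant $A$, the cost is therefore at most $w=(klmq)^A$.

A predictor running in time $T$ now gives a distinguisher. Draw the strings $x$ uniformly, label the corresponding instances with the oracle, run the predictor for $T$ steps, and check its prediction. With oracle $F_K$, it is correct with probability at least $3/4$. With a random oracle, it is correct with probability at most $1/2+T2^{-\kappa}$. The distinguisher takes time $(Tw)^{O(1)}$.

For (a), take $q=2$ and let the free parameter grow. Then $w$ and $T$ are polynomial in $\kappa$, which contradicts security.

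For (b), let $q$ grow. Then $\kappa=\Theta(klm\log w)$ with absolute constants. If $T=O(w^{\gamma klm})$ and $\gamma klm\ge1$, both $T$ and the time of the distinguisher are $2^{O(\gamma\kappa)}$. This contradicts security when $\gamma$ is small enough. □

**Remark 2.** Polynomial dependency cannot simply be deleted from [12, Theorem 2] with nothing in its place. Write bit strings as lists over two constants. Let `next` be the cyclic successor on strings of each length, and let $\mathtt{prf}(K,x)$ be `0` if $F_K(x)=1$ and `[]` otherwise. Both functions are decreasing and computable in polynomial time. For a ground key $K$, the hierarchical program
$$c(Y,X)\leftarrow c(\mathtt{next}(Y),X),\qquad c(K,X)\leftarrow\mathtt{ok}(\mathtt{prf}(K,X)),\qquad\mathtt{ok}(0)\leftarrow$$
accepts $c(0^\kappa,x)$ exactly when $F_K(x)=1$. If one-way functions exist, the reduction above shows that these programs cannot be predicted in polynomial time. Their cost is exponential.

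## 6. Comparison with related works

### 6.1. Hereditary and hierarchical programs

Our results improve [12, Theorem 2] in four respects.

1. Size conditions and polynomial dependency are replaced by a bound on the cost of the target alone. Regularity implies such a bound for every hierarchical program.
2. Local variables are allowed. Background calls may therefore be nested, and may use the results of recursive calls.
3. The number of variable occurrences is unrestricted.
4. Learning is possible on-line and with arbitrary labels, with optimal logarithmic mistake and sample bounds.

The bound on VC dimension passes to subclasses. It thus also applies to the hereditary programs over terms and the innermost-simple programs that [12] includes in its class.

The third improvement gives new concepts even without background knowledge.

**Proposition 1.** *Let $\Gamma$ be as in Section 5.2. For no $k,l,m$ are all concepts of $\mathrm{Hier}^*(\emptyset,1,1,2)$ definable in $\mathrm{Hier}(\emptyset,k,l,m)$.*

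**Proof.** Consider the $2^{n-2}$ unit clauses $c(v)\leftarrow$, where $v$ is a list of length $n$ over $\{X,Y\}$ beginning with $X,Y$. Suppose that each defines the same concept as some $P_v\in\mathrm{Hier}(\emptyset,k,l,m)$. For $1\le j\le k+1$, let $e_{v,j}$ be the instance with $X=2j$ and $Y=2j+1$, and fix a proof of it from $P_v$. All arguments in this proof are subterms of the list in $e_{v,j}$.

Suppose that a head argument of a clause used in this proof displays more than $m$ list elements. One of them is ground, and so equals $2j$ or $2j+1$. The clause then cannot be used for any other $j$. As there are only $k$ clauses, for some $j$ the proof uses no clause of this kind. All the clauses it uses have size bounded in terms of $k,l,m$.

Up to renaming, the number of possibilities for $j$ and this set of clauses is bounded independently of $n$. For large $n$, two lists $v\ne v'$ share them. Then $P_v$ proves $e_{v',j}$, which is not an instance of $c(v)$. This is a contradiction. □

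### 6.2. Other approaches

Krishna Rao and Sattar [14] and Krishna Rao [13] learn programs with local variables, and the class in [13] includes `merge-sort`. Sakamoto, Hirata and Arimura [20] learn hereditary elementary formal systems with unboundedly many clauses. These learners put questions to a teacher about entailed clauses or auxiliary predicates. Ours see only labelled instances of $c$, and by Theorem 4 they need the bound on the number of clauses if one-way functions exist.

The results on determinate programs [4, 7] allow clauses with unboundedly many literals, and are incomparable with ours. For recursive programs, they restrict the target to one or two clauses or require queries. We allow any fixed number of mutually recursive, nondeterminate clauses with invented predicates.

Sample and mistake bounds have also been obtained by counting the programs, or the least models, generated by a finite template [5, 25]. Our classes contain infinitely many programs, and exponentially many can match a single example. The logarithmic bound comes instead from Lemmas 3 and 6.

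Hocquette and Cropper [11] find constants in recursive programs by execution, and prove their pruning rules sound. We recover non-ground patterns with repeated variables. Moreover, our sketches approximate the target from below, so a correct sketch never costs more to run than the target. This property is what gives polynomial time without polynomial dependency.

## 7. Concluding remarks

For well-moded programs with $k$ clauses, length $l$ and $m$ distinct variables per clause, the optimal mistake bound at cost $w$ is $\Theta(klm\log w)$ throughout the range of Theorem 3. It is attained in polynomial time for fixed $k,l,m$, over any polynomial-time background. The size of the matched patterns and the number of variable occurrences do not enter the bound.

The algorithms are not intended for direct implementation, since their exponents are large even for the sorting programs above. Theorem 4 gives evidence that an exponent of order $klm$ is unavoidable for the whole class. It remains open which natural subclasses can be learned in time $f(k,l,m)\,w^{O(1)}$.
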